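\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{abstract}
Tabuada and Fraile~\cite{TF19} steer an unknown smooth single-input single-output feedback linearizable system to the origin, from a compact set of initial conditions, by using a small enough sampling time $T$. Their theorem and its sequel~\cite{FMT20} state no rate of convergence, assume that the sign of the control gain is known, and use a number of samples that grows linearly with time. For the same systems, again on compact sets and for small enough $T$, we give two controllers that depend only on $T$ and on the order $n$ of the system. With exact measurements, the first converges doubly exponentially, and the second converges exponentially while taking at most $8n\log t+O(1)$ samples up to time $t$. Over this class of systems, no deterministic controller whose samples are at least $T$ apart improves on the doubly exponential form of the rate or on the logarithmic growth of the number of samples. The coefficient $8n$ is optimal up to a factor of order $\log(n+1)$. Under sufficiently small bounded noise, the first controller ultimately keeps the output within a multiple of the noise level that depends on $n$ alone. The design joins the integral action of~\cite{FMT20} to the idea behind Steffensen's iteration~\cite{St33}. The lower bounds build on the root-finding argument of Brent, Winograd, and Wolfe~\cite{BWW73}.
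\end{abstract}

\title[Data-driven control with few samples]{A note on data-driven stabilization of\\ SISO feedback linearizable systems\\ with logarithmically many noise-free samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Notation}
We write $\Vert\cdot\Vert$ for the Euclidean norm, $\Vert\cdot\Vert_\infty$ for the maximum norm, and $L_fh$ for the Lie derivative of $h$ along $f$. For a function on $\R$, $\Vert\cdot\Vert_{C^m}$ is the largest supremum norm of its derivatives of orders $0,\dots,m$. Logarithms are natural and $\log^+a=\max\{0,\log a\}$. The forward difference of a sequence is $\Delta\eta_k=\eta_{k+1}-\eta_k$. The pair $(A,B)$ describes a chain of $n$ integrators, so that $Az+Bu=(z_2,\dots,z_n,u)$.

The letters $c$ and $C$ stand for positive constants that may depend on the system and on the compact sets under consideration. They never depend on the sampling time, the noise, or the particular initial condition. The constants $c_n$ and $C_n$ depend on $n$ only. All four may change from line to line. In the proofs, $O(a)$ is a quantity of norm at most $Ca$. A statement holds \emph{for small $T$} if it holds for all $0<T\le c$, and we always take $T\le 1/2$.

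\section{Models}
\label{Sec:Models}
The system to be controlled is
\begin{equation}
\label{System}
\dot x=f(x)+g(x)u,\qquad y=h(x)+d,
\end{equation}
with state $x\in\R^n$ and scalar input $u$, output $y$, and noise $d$. The order $n\ge1$ is known. The maps $f$, $g$, and $h$ are smooth and unknown. We call~\eqref{System} \emph{feedback linearizable} if $h$ has relative degree $n$ at every point and
$$\Psi=(h,L_fh,\dots,L_f^{n-1}h)$$
is a diffeomorphism of $\R^n$ with $\Psi(0)=0$. These are the properties used in~\cite{TF19,FMT20}. In the coordinates $z=\Psi(x)$ the system reads
\begin{equation}
\label{NormalForm}
\dot z=Az+B\big(\alpha(z)+\beta(z)u\big),\qquad y=z_1+d,
\end{equation}
where $\alpha$ and $\beta$ are smooth and $\beta$ has no zeros. Neither the sign of $\beta$ nor any bound on it is given. The input $u_*=-\alpha(0)/\beta(0)$, which makes the origin an equilibrium, is unknown too.

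Our controllers read the output and change the input only at multiples of $T$. We set
$$\eta_k=\frac{y(kT)}{T^n},\qquad \overline d=\sup_k|d(kT)|,\qquad \delta=\frac{\overline d}{T^n}.$$
A \emph{block} is an interval $[kT,(k+n)T]$ in whose interior the input is constant. Its \emph{residual} is $\max_{0\le j\le n}|\eta_{k+j}|$.

\section{Approximate models}
Near the origin we use a linear model in rescaled variables. Given an estimate $\widehat\beta\ne0$ of $\beta(0)$, let $D=\operatorname{diag}(T^n,\dots,T)$ and
$$s=t/T,\qquad \zeta=D^{-1}z,\qquad w=\widehat\beta\,(u-u_*),\qquad \xi=(\zeta,w).$$
The sample $\eta_k$ is within $\delta$ of the value of $\zeta_1$ at $s=k$. With a prime denoting $d/ds$, equation~\eqref{NormalForm} becomes
\begin{equation}
\label{Exact}
\zeta'=A\zeta+B\big(\ell^\top\zeta+\kappa w+E(\xi)\big).
\end{equation}
Here $\ell=D\nabla\alpha_*(0)$ for $\alpha_*=\alpha+\beta u_*$, $\kappa=\beta(0)/\widehat\beta$, and
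$$E(\xi)=\alpha_*(D\zeta)-\ell^\top\zeta+\big(\beta(D\zeta)-\beta(0)\big)w/\widehat\beta .$$
Suppose that $|\kappa-1|\le1/2$. Since $\alpha_*(0)=0$ and $\Vert D\Vert=T$, Taylor's theorem gives
\begin{equation}
\label{Remainder}
\Vert\ell\Vert\le CT,\qquad |E(\xi)|\le CT\Vert\xi\Vert^2\quad\text{whenever }T\Vert\xi\Vert\le1.
\end{equation}
The \emph{approximate model} with parameter $\pi=(\ell,\kappa)$ is
\begin{equation}
\label{Approx}
\zeta'=A\zeta+B(\ell^\top\zeta+\kappa w).
\end{equation}
We keep the small term $\ell^\top\zeta$ so that the error of this model is quadratic in $\xi$.

\begin{proposition}
\label{Prop:Approx}
Let $R>0$ and $|\kappa-1|\le1/2$. The following holds for small $T$. If $\rho\le R$, $\Vert\zeta(0)\Vert\le\rho$, and $|w(s)|\le\rho$ on $[0,4n]$, then the solutions $\zeta^e$ of~\eqref{Exact} and $\zeta^a$ of~\eqref{Approx} starting at $\zeta(0)$ exist on $[0,4n]$, where they satisfy
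$$\Vert\zeta^e(s)\Vert\le C_n\rho,\qquad \Vert\zeta^e(s)-\zeta^a(s)\Vert\le CT\rho^2.$$
\end{proposition}

\begin{proof}
For small $T$, \eqref{Remainder} gives $\Vert\ell\Vert\le1$, and $|E(\xi)|\le\Vert\xi\Vert$ on the ball $\Vert\xi\Vert\le3e^{12n}R$. In this ball $\Vert(\zeta^e)'\Vert\le3(\Vert\zeta^e\Vert+\rho)$. Gronwall's inequality yields $\Vert\zeta^e\Vert+\rho\le2e^{12n}\rho$, so the ball is never left. The difference $\zeta^e-\zeta^a$ starts at zero and solves a linear equation with matrix $A+B\ell^\top$ and forcing term $BE(\xi)=O(T\rho^2)$. This gives the second bound.
\end{proof}

Let $\mathcal O_\pi$ be the linear map sending $\xi=(\zeta(0),w)$ to the samples $(\zeta_1(0),\dots,\zeta_1(n))$ of~\eqref{Approx} under the constant input $w$. It depends smoothly on $\pi$. We need two facts about the chain of integrators, whose parameter is $\pi_0=(0,1)$.

First, $\mathcal O_{\pi_0}$ is invertible. Indeed, $\zeta_1$ is then the polynomial of degree at most $n$ whose derivatives at $0$ are the entries of $\xi$.

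Second, $n$ input values, each held for one unit of time, steer any state of the chain to zero in exactly one way. To see this, note that such an input steering zero to zero is orthogonal on $[0,n]$ to all polynomials of degree less than $n$. It changes sign at most $n-1$ times, so it vanishes.

\section{State estimation}
Away from the origin, finite differences are accurate enough. We write $z_{n+1}$ for $\alpha(z)+\beta(z)u$.

\begin{proposition}
\label{Prop:State}
Consider a block starting at $kT$ with $(z(kT),u)$ in a given compact set, and let $\chi=\Vert(z(kT),u-u_*)\Vert$. For small $T$, the solution exists on the block, each of $z_1,\dots,z_{n+1}$ varies there by $O(T\chi)$, and
\begin{equation}
\label{Differences}
T^{n-i}\Delta^i\eta_k=z_{i+1}(kT)+O(T\chi+\delta),\qquad i=0,\dots,n.
\end{equation}
If $\delta\le1$ and the residual is at most $1$, then $\Vert\zeta\Vert\le C$ on the block.
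\end{proposition}

\begin{proof}
The right-hand side of~\eqref{NormalForm} is locally Lipschitz and vanishes at $(0,u_*)$. This gives existence and the bound on the variations. By the mean value theorem for divided differences, the block contains times $t_i$ with
$$\big|T^{n-i}\Delta^i\eta_k-z_{i+1}(t_i)\big|\le2^iT^{n-i}\delta,$$
which proves~\eqref{Differences}. Under the last hypotheses it also gives $|z_{i+1}(t_i)|\le2^{i+1}T^{n-i}$. Starting from $|z_{n+1}|\le C$ and integrating from $t_i$, for $i=n-1,\dots,0$ in turn, we get $|z_{i+1}|\le CT^{n-i}$ on the whole block.
\end{proof}

\section{Parameter estimation}
We use two experiments. The first is of the kind suggested in~\cite{TF19} for finding the sign of $\beta$. It consists of two consecutive blocks, starting at $kT$ and $(k+n)T$, with inputs $u$ and $u+1$. If $(z(kT),u)$ lies in a given compact set, Proposition~\ref{Prop:State} gives
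\begin{equation}
\label{GainTest}
\Delta^n\eta_{k+n}-\Delta^n\eta_k=\beta(z(kT))+O(T+\delta).
\end{equation}

The second experiment identifies the input-output behavior of~\eqref{Approx}. It uses the step
\begin{equation}
\label{Probe}
\mu_j=0\quad(0\le j<n),\qquad \mu_j=2^{n+1}\quad(n\le j<3n).
\end{equation}
Given data $Y=(Y_0,\dots,Y_{3n})$, we fit the recursion
\begin{equation}
\label{Fit}
Y_{j+n}=q_*+\sum_{i=0}^{n-1}\big(p_iY_{j+i}+q_i\mu_{j+i}\big)
\end{equation}
by imposing it for $j=0,\dots,2n$. This is a square linear system in the $2n+1$ unknowns $(p,q,q_*)$.

For $\xi=(\zeta(0),w)$, let $Y^a(\pi,\xi)$ be the vector of samples $\zeta_1(0),\dots,\zeta_1(3n)$ of~\eqref{Approx} when the input is $w+\mu_j$ on $[j,j+1[$. By the Cayley--Hamilton theorem, the samples of~\eqref{Approx} obey a recursion of the form~\eqref{Fit}, with $q_*=w\sum_iq_i$, for all $j\ge0$ and for every continuation of the sequence $\mu$. Hence, \emph{if $Y=Y^a(\pi,\xi)$ and the square system is nonsingular, the fitted recursion predicts all later samples of~\eqref{Approx} exactly.}

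The controller will normalize its data so that $\xi$ lies in the compact set
$$\mathcal K=\{\xi:\Vert\mathcal O_{\pi_0}\xi\Vert_\infty\le3/2\}.$$

\begin{proposition}
\label{Prop:Fit}
If $\xi\in\mathcal K$ and $Y=Y^a(\pi_0,\xi)$, the square system~\eqref{Fit} is nonsingular.
\end{proposition}

\begin{proof}
We have $|w|=|\Delta^nY_0|\le\frac32\,2^n$, so $w+2^{n+1}\ne0$. Therefore $Y_j=Q(j)$ for $n\le j\le3n$, where $Q$ is a polynomial of degree exactly $n$.

Suppose that the right-hand side of~\eqref{Fit} vanishes for $j=0,\dots,2n$. For $j=n,\dots,2n$ it equals $\sum_ip_iQ(j+i)$ plus a constant. This polynomial in $j$ has degree at most $n$ and $n+1$ zeros, so it is zero. The shifts $Q(\cdot+i)$, $0\le i<n$, span the same space as $Q,\Delta Q,\dots,\Delta^{n-1}Q$, whose degrees are $n,\dots,1$. These shifts and the constant $1$ are thus linearly independent, and $p=0$. The equation for $j=0$ now gives $q_*=0$. Those for $j=1,\dots,n$ give $q_{n-1}=0,\dots,q_0=0$ in turn.
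\end{proof}

\section{Controller design}
\label{Sec:Controller}
Once~\eqref{Fit} has been fitted, we use it to predict $Y_{3n+1},\dots,Y_{5n}$ as affine functions of $\mu_{3n},\dots,\mu_{4n}$, taking $\mu_j=\mu_{4n}$ for $j>4n$. We then solve the square linear system
\begin{equation}
\label{Deadbeat}
Y_{4n}=Y_{4n+1}=\dots=Y_{5n}=0.
\end{equation}
Let $\mathcal U$ be the open set of data $Y$ for which both~\eqref{Fit} and~\eqref{Deadbeat} are nonsingular. On $\mathcal U$, the solution $\mathcal R(Y)=(\mu_{3n},\dots,\mu_{4n})$ is a smooth function that depends only on $n$.

\begin{proposition}
\label{Prop:Deadbeat}
There are $\varepsilon>0$ and $M\ge2^{n+1}$, depending only on $n$, with the following properties. Let $\Vert\pi-\pi_0\Vert\le\varepsilon$, $\xi\in\mathcal K$, and $Y^a=Y^a(\pi,\xi)$.
\begin{enumerate}
\item If $\Vert Y-Y^a\Vert\le\varepsilon$, then $Y\in\mathcal U$, $\Vert\mathcal R(Y)\Vert\le M$, and $\Vert\mathcal R(Y)-\mathcal R(Y^a)\Vert\le M\Vert Y-Y^a\Vert$.
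\item If~\eqref{Probe} is continued by $\mathcal R(Y^a)$, then the input $w+\mu_j$ steers~\eqref{Approx} to $\zeta(4n)=0$, and $w+\mu_{4n}=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
When~\eqref{Fit} is nonsingular for $Y^a$, the predictions are exact and~\eqref{Deadbeat} reads
\begin{equation}
\label{Meaning}
\mathcal O_\pi\big(\zeta(4n),w+\mu_{4n}\big)=0.
\end{equation}
For $\pi=\pi_0$ this has exactly one solution, by the two facts about the chain of integrators. Together with Proposition~\ref{Prop:Fit}, this shows that the compact set $Y^a(\pi_0,\mathcal K)$ lies in $\mathcal U$.

Choose $\varepsilon_0>0$ so that the closed $2\varepsilon_0$-neighborhood of this set lies in $\mathcal U$. Let $M\ge2^{n+1}$ bound $\mathcal R$ and its derivative there. Take $\varepsilon\le\varepsilon_0$ so small that $\Vert\pi-\pi_0\Vert\le\varepsilon$ makes $\mathcal O_\pi$ invertible and gives $\Vert Y^a(\pi,\xi)-Y^a(\pi_0,\xi)\Vert\le\varepsilon_0$ on $\mathcal K$. The segment from $Y^a$ to $Y$ then lies in the neighborhood, which proves (1). Statement (2) follows from~\eqref{Meaning}.
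\end{proof}

The controller runs in three stages.

\textbf{Stage 0.} Apply $u=0$ for one block and $u=1$ for the next. Let $\varsigma$ be the sign of the left-hand side of~\eqref{GainTest}.

\textbf{Stage 1.} Run consecutive blocks, starting with $u=1$. If the block starting at $kT$ has residual greater than $1$, use on the next block the input
\begin{equation}
\label{Integral}
u^+=u-\varsigma\sqrt T\,(T+\Delta)^n\eta_k .
\end{equation}
Otherwise apply $u+1$ for one more block, let $\widehat\beta$ be the left-hand side of~\eqref{GainTest}, set $\overline u=u$, and go to Stage~2. We denote by $\tau\le\infty$ the time at which Stage~2 begins.

\textbf{Stage 2.} Repeat the following \emph{cycle} of $4n$ sampling intervals. Indices are counted from the start of the cycle.
\begin{enumerate}
\item Apply $\overline u$ for one block and let $r$ be its residual. If $r=0$, keep $\overline u$ for the whole cycle and skip the remaining steps.
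\item On the intervals $j=n,\dots,3n-1$ apply $\overline u+r\mu_j/\widehat\beta$, with $\mu_j$ as in~\eqref{Probe}. Form $Y=(\eta_0,\dots,\eta_{3n})/r$.
\item If $Y\in\mathcal U$ and $\Vert\mathcal R(Y)\Vert\le M$, set $(\mu_{3n},\dots,\mu_{4n})=\mathcal R(Y)$. Otherwise set these numbers to zero.
\item On the intervals $j=3n,\dots,4n-1$ apply $\overline u+r\mu_j/\widehat\beta$. Then replace $\overline u$ by $\overline u+r\mu_{4n}/\widehat\beta$.
\end{enumerate}

The \emph{periodic controller} starts each cycle as soon as the previous one ends. The \emph{pausing controller} first holds the new value of $\overline u$, without measuring, for $\lceil\log^+(1/r)\rceil$ sampling intervals, or forever if $r=0$. Both depend only on $n$ and $T$.

The update~\eqref{Integral} is the dynamic controller of~\cite{FMT20}, with $\varsigma\sqrt T$ in place of a gain that has to suit the system. A cycle imitates Steffensen's iteration~\cite{St33}, in which a difference quotient is taken over a step as large as the current residual. Probing signals that scale with the state are known in linear adaptive control~\cite{KS86,Mi03}, and small-amplitude data are used in~\cite{DT20} to stabilize an equilibrium through its linearization. Here the probing dies out with the residual, and no excitation is assumed.

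We first analyze Stages 0 and 1. At the start of a cycle, $\xi$ is always evaluated with $u=\overline u$.

\begin{proposition}
\label{Prop:Transient}
Let $\mathcal S\subset\R^n$ be compact. There are $c,C>0$ such that the following holds for small $T$, $\delta\le c$, and $x(0)\in\mathcal S$.
\begin{enumerate}
\item The solution exists and $\Vert z\Vert+|u|\le C$ on $[0,\tau[$.
\item If $\tau=\infty$, then $\limsup_{t\to\infty}\Vert(z,u-u_*)\Vert\le C\delta$.
\item If $\delta\le cT^n$, then $\tau\le C\log(1/T)$.
\item If $\tau<\infty$, then $\widehat\beta\ne0$, $\Vert\pi-\pi_0\Vert\le C(T+\delta)$, and $\Vert\xi\Vert\le C$ at time $\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
For small $T$ and $\delta$, \eqref{GainTest} shows that $\varsigma$ is the sign of $\beta$. Stage~1 starts with $u=1$ and with $z$ within distance $1$ of $\Psi(\mathcal S)$.

\textbf{A Lyapunov function.} Let $e=\sum_{i=0}^n\binom niz_{i+1}$. Then $\dot z=A_0z+Be$, where $A_0$ is the companion matrix all of whose eigenvalues equal $-1$. Let $A_0^\top P+PA_0=-I$ and $\Vert z\Vert_P^2=z^\top Pz$. There is $\lambda>0$ such that $\Vert(I+nTA_0)z\Vert_P\le(1-3\lambda T)\Vert z\Vert_P$ for small $T$. Put
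$$W=\max\{\Vert z\Vert_P,\,H|e|\},\qquad H=n\Vert B\Vert_P/\lambda .$$
The map $(z,u)\mapsto(z,e)$ is a diffeomorphism of $\R^{n+1}$ that sends $(0,u_*)$ to $0$. We can thus fix $W_0>0$, independently of $T$, such that the compact set $\Omega=\{W\le W_0\}$ contains every starting point of Stage~1. On $\Omega$ we have $\Vert(z,u-u_*)\Vert\le CW$ and $3\beta_0\le|\beta(z)|\le C$ for some $\beta_0>0$.

\textbf{One block.} Consider a block that starts in $\Omega$ and is followed by~\eqref{Integral}. We mark the values at the start of the next block by $+$. Proposition~\ref{Prop:State} gives $z^+=z+nT(A_0z+Be)+O(T^2W)$. Hence, for small $T$,
$$\Vert z^+\Vert_P\le(1-3\lambda T)W+\lambda TW+CT^2W\le(1-\lambda T)W.$$
In particular, the bounds on $\beta$ hold at $z^+$. By~\eqref{Differences} we have $(T+\Delta)^n\eta_k=e+O(TW+\delta)$, and so
$$e^+=e+O(TW)+\beta(z^+)(u^+-u)=\big(1-|\beta(z^+)|\sqrt T\big)e+O\big(TW+\sqrt T\delta\big).$$
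For small $T$ this gives $H|e^+|\le(1-2\beta_0\sqrt T)W+C'\sqrt T\delta$ with a constant $C'$. If $W\ge C'\delta/\beta_0$, the right-hand side is at most $(1-\beta_0\sqrt T)W\le(1-\lambda T)W$. Otherwise it is at most $C'\delta/\beta_0$. Therefore
$$W^+\le\max\{(1-\lambda T)W,\;C'\delta/\beta_0\}.$$

\textbf{Conclusion.} For small $\delta$, every block of Stage~1 thus starts in $\Omega$. On these blocks, except for the final one with input $u+1$,
$$\Vert(z(t),u(t)-u_*)\Vert\le C\big(e^{-\lambda t/n}+\delta\big).$$
The final block is covered by Proposition~\ref{Prop:State} on a larger compact set. This proves (1) and (2). The residual tested on a block starting at time $t$ is at most $CT^{-n}(e^{-\lambda t/n}+\delta)+\delta$, which proves (3).

On the block whose residual is at most $1$, Proposition~\ref{Prop:State} gives $\Vert\zeta\Vert\le C$. Such a bound persists on the next block, because $\zeta'=A\zeta+Bz_{n+1}$ and $z_{n+1}$ is bounded. Hence $z=O(T)$ on both blocks, and~\eqref{GainTest} gives $\widehat\beta=\beta(0)+O(T+\delta)$. Statement (4) now follows from (1) and~\eqref{Remainder}.
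\end{proof}

The next result says that a cycle squares the error, up to the noise level.

\begin{proposition}
\label{Prop:Cycle}
There is $\varepsilon'>0$, depending only on $n$, such that for every $R>0$ the following holds for small $T$. Let $\Vert\pi-\pi_0\Vert\le\varepsilon'$ and $\delta\le1$, and let a cycle start with $\rho=\Vert\xi\Vert\le R$. Then $\Vert\xi(s)\Vert\le C_n(\rho+\delta)$ throughout the cycle. The final value $\xi^+$, taken with the updated $\overline u$, satisfies
\begin{equation}
\label{Quadratic}
\Vert\xi^+\Vert\le C_n\delta+CT\rho^2 .
\end{equation}
If $\delta=0$, then also $c_n\rho\le r\le C_n\rho$.
\end{proposition}

\begin{proof}
Take $\varepsilon'\le\min\{\varepsilon,1/2\}$. Proposition~\ref{Prop:Approx}, applied to the first block, gives $r\le C_n\rho+\delta$. The scaled input on the $j$th interval is $w+r\mu_j$, with $|\mu_j|\le M$ for all $j\le4n$. A second application of Proposition~\ref{Prop:Approx} gives $\Vert\xi(s)\Vert\le C_n(\rho+\delta)$, including for $\xi^+$. It also shows that the state and the measured samples differ from those of~\eqref{Approx}, under the same input, by at most
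$$\mathcal E=\delta+CT(\rho+\delta)^2 .$$

Let $K\ge1$ be a constant, depending only on $n$, that is chosen below. If $\rho\le K\delta$, then~\eqref{Quadratic} follows from the bound just proved. Suppose now that $\rho>K\delta$. Then
$$\mathcal E\le\delta+4CT\rho^2\le(1/K+4CTR)\rho .$$
The number $r_0=\Vert\mathcal O_{\pi_0}\xi\Vert_\infty$ satisfies $r_0\ge c_n\rho$ and $|r-r_0|\le\mathcal E+C_n\varepsilon'\rho$. We choose $K$ large and $\varepsilon'$ small, in terms of $n$ only, so that for small $T$
$$r\ge\tfrac23r_0>0,\qquad \sqrt{3n+1}\,\mathcal E/r\le\varepsilon .$$
The first inequality gives $\xi/r\in\mathcal K$ and $r\ge c_n\rho$. By linearity of~\eqref{Approx}, the second gives
$$\Vert Y-Y^a(\pi,\xi/r)\Vert\le\sqrt{3n+1}\,\mathcal E/r\le\varepsilon.$$
By Proposition~\ref{Prop:Deadbeat}, step (3) accepts $\mathcal R(Y)$. Moreover, the values $w+r\mu_j$ are within $C_n\mathcal E$ of values that bring both the state and the input of~\eqref{Approx} to zero. The approximate model therefore ends within $C_n\mathcal E$ of zero, and so does the exact one. This proves~\eqref{Quadratic}. When $\delta=0$, the first case arises only for $\rho=0$, and then $r=0$.
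\end{proof}

\section{Main results}

\subsection{The noise-free scenario}
Let $N(t)$ be the number of output samples read during $[0,t]$.

\begin{theorem}
\label{Thm:Main}
Let~\eqref{System} be feedback linearizable in the sense of Section~\ref{Sec:Models}, let $d=0$, and let $\mathcal S\subset\R^n$ be compact. There are $T^*,c,C>0$ such that the following holds for all $T\in\,]0,T^*]$ and $x(0)\in\mathcal S$. Under either controller of Section~\ref{Sec:Controller}, the solution exists for all $t\ge0$, $\Vert x(t)\Vert+|u(t)|\le C$, and $\tau\le C\log(1/T)$. Moreover, for all $t\ge\tau$:
\begin{enumerate}
\item the periodic controller achieves
$$\Vert x(t)\Vert+|u(t)-u_*|\le C\exp\big(-2^{(t-\tau)/(4nT)}\big);$$
\item the pausing controller achieves
$$\Vert x(t)\Vert+|u(t)-u_*|\le Ce^{-c(t-\tau)/T},\qquad N(t)\le8n\log(1+t)+C_T,$$
where $C_T$ depends only on the system, $\mathcal S$, and $T$. The number of input changes during $[0,t]$ obeys the same bound as $N(t)$.
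\end{enumerate}
\end{theorem}

The closest earlier statements are~\cite[Theorem~7.1]{TF19} and~\cite[Theorem~8.1]{FMT20}. They conclude boundedness and $x(t)\to0$, with $N(t)$ of order $t/T$. The extended high-gain observers of~\cite{FK08} handle similar uncertainty with continuous measurements and a gain of known sign. Faster than exponential decay is studied in~\cite{Hy25} for perturbed chains of integrators, by means of time-varying gains. In Theorem~\ref{Thm:Main} it comes instead from the growing accuracy of the fitted model.

\begin{proof}
Proposition~\ref{Prop:Transient} covers $[0,\tau[$. It also provides $R$, independent of $T$, with $\Vert\xi\Vert\le R$ at time $\tau$, and it gives $\Vert\pi-\pi_0\Vert\le CT\le\varepsilon'$. While $\xi$ stays bounded we have $\Vert x\Vert+|u-u_*|\le C\Vert\xi\Vert$, so it suffices to estimate $\xi$. Let $\rho_j$ be the value of $\Vert\xi\Vert$ at the start of cycle $j=0,1,\dots$

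\textbf{The periodic controller.} By Proposition~\ref{Prop:Cycle}, $\rho_j\le R$ implies $\rho_{j+1}\le CT\rho_j^2$. If $CTR\le e^{-2}$, induction gives
\begin{equation}
\label{Double}
\rho_j\le R\exp\big(2-2^{j+1}\big).
\end{equation}
During cycle $j$ we have $\Vert\xi\Vert\le C_n\rho_j$ and $(t-\tau)/(4nT)\le j+1$. This proves (1).

\textbf{Growth during a pause.} If $\rho_j=0$, then $r=0$, the system rests at the origin, and the controller stops for good. We may therefore assume that $0<\rho_j\le R$.

During a pause $w$ is constant. As long as $\Vert\xi\Vert\le R$, equations~\eqref{Exact} and~\eqref{Remainder} give $\xi'=\mathcal A\xi+O(T\Vert\xi\Vert)$, where $\mathcal A\xi=(\xi_2,\dots,\xi_{n+1},0)$. In the norm $\max_i8^i|\xi_i|$, the operator $\mathcal A$ has norm $1/8$. For small $T$, the quantity $\Vert\xi\Vert$ thus grows by a factor of at most $C_ne^{s/4}$ in $s$ units of scaled time.

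The pause begins with $\Vert\xi\Vert\le CT\rho_j^2$. It lasts at most $1+\log^+(1/r)$ units, and $r\ge c_n\rho_j$. For small $T$ we obtain
\begin{equation}
\label{Pause}
\Vert\xi\Vert\le CT\rho_j^{7/4}\le e^{-1}R(\rho_j/R)^{7/4}<\rho_j .
\end{equation}
So $\Vert\xi\Vert$ never reaches $R$, and~\eqref{Pause} holds throughout the pause.

\textbf{Rate of convergence.} Let $l_j=\log(R/\rho_j)\ge0$. By~\eqref{Pause}, $l_{j+1}\ge\frac74l_j+1$. Hence $l_j\ge j$, $\sum_{i\le j}l_i\le\frac73l_j$, and $l_j\ge(7/4)^{j-1}$ for $j\ge1$. Since $c_n\rho_j\le r\le C_n\rho_j$, the length of the pause after cycle $j$ lies between $l_j-C$ and $l_j+C$. At any time $t$ in cycle $j$ or in its pause, therefore,
$$(t-\tau)/T\le C(j+1)+\tfrac73l_j\le C(1+l_j),\qquad \Vert\xi\Vert\le C_nRe^{-l_j}.$$
These two inequalities give the exponential estimate.

\textbf{Number of samples.} For $j\ge1$, cycle $j+1$ does not start before time $T((7/4)^{j-1}-C)$. At most $3+\log(t/T+C)/\log(7/4)$ cycles have thus started by time $t$. Each reads $3n+1$ samples and changes the input at most $n+2\le3n+1$ times. Stages 0 and 1 contribute at most $1+\tau/T$ to either count. Finally, $(3n+1)/\log(7/4)<8n$.
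\end{proof}

\subsection{Limits of performance}
We now compare Theorem~\ref{Thm:Main} with what any controller can do. A \emph{controller with minimum spacing $T$} reads its first sample at $t_1=0$. After reading $y(t_k)$, it selects a time $t_{k+1}\in[t_k+T,\infty]$ and a measurable input on $[t_k,t_{k+1}[$ that is bounded on bounded sets. Both may be arbitrary deterministic functions of the readings so far. This covers our two controllers, as well as those of~\cite{TF19,FMT20} if $T$ is taken to be their measurement period.

We test such controllers on the systems
\begin{equation}
\label{Hard}
\Big(\frac{d}{dt}-1\Big)^nv=u,\qquad y=\phi(v),\qquad x=(v,\dot v,\dots,v^{(n-1)}),
\end{equation}
where $\phi$ is smooth, $\phi(0)=0$, and $|\phi'-1|\le1/2$. They are feedback linearizable: $\Psi$ is triangular, its Jacobian has diagonal entries $\phi'(v)$, and $L_gL_f^{n-1}h=\phi'(v)\in[1/2,3/2]$. Define
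$$\nu=\max\{1,\lfloor n/2\rfloor\},\qquad \Theta=(2\nu)^{1/\nu}\le2 .$$

\begin{theorem}
\label{Thm:Lower}
Fix integers $n,m\ge1$, and fix $T>0$ and $\epsilon\in\,]0,1/2]$. There is $\Lambda>0$ with the following property. For every controller with minimum spacing $T$, there are a system~\eqref{Hard} with $\Vert\phi-\mathrm{id}\Vert_{C^m}\le\epsilon$ and an initial condition with $\Vert x(0)\Vert\le\epsilon$ such that, in the noise-free closed loop:
\begin{enumerate}
\item $|y(t_k)|\ge\exp(-\Lambda\Theta^k)$ at every finite sampling time $t_k$;
\item either $y$ is unbounded, or
$$\liminf_{t\to\infty}\frac{N(t)}{\log t}\ge\frac{\nu}{\log(2\nu)} .$$
\end{enumerate}
\end{theorem}

Since $k\le1+t_k/T$, the base $2^{1/(4n)}$ in Theorem~\ref{Thm:Main}(1) cannot be replaced by a number larger than $\Theta$. In particular, no such controller achieves finite-time convergence on the whole class. By (2), logarithmically many samples are needed merely to keep the output bounded.

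The two theorems apply to a common family of systems. The constants in Theorem~\ref{Thm:Main} depend on the system only through bounds, on compact sets, for $\Psi$, $1/\beta$, the first derivatives of $\Psi^{-1}$, and the derivatives of $\alpha$ and $\beta$ of orders $0$ to $2$. For $m=n+2$, one value of $T^*$ therefore serves all the systems and initial conditions in Theorem~\ref{Thm:Lower}. For this family the best coefficient of $\log t$ lies between $\nu/\log(2\nu)$ and $8n$. We do not know its exact value.

The proof is in the Appendix. Its starting point comes from~\cite{BWW73}, where root-finding from function values is shown to have order at most two: the unknown function is altered without changing the values already observed. In addition, we move the initial condition along the $n$-dimensional space of unstable free responses of~\eqref{Hard}. This yields statement (2) and the dependence on $n$.

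\subsection{The noisy scenario}
We make no claim for the pausing controller under noise, since a residual that is small by accident would trigger a long pause. The periodic controller needs no modification and no knowledge of $\overline d$, as we now show.

Let $T$ and $\delta$ be small. If $\tau=\infty$, Proposition~\ref{Prop:Transient} gives boundedness and the ultimate bound $C\delta$. If $\tau<\infty$, it gives $\rho_0\le R$ and $\Vert\pi-\pi_0\Vert\le\varepsilon'$, with $R$ independent of $T$ and $\delta$. Fix the constants in~\eqref{Quadratic} and require $2C_n\delta\le R$ and $2CTR\le e^{-2}$. Whenever $\rho_j\le R$, we then have
$$\rho_{j+1}\le\max\{2C_n\delta,\;e^{-2}\rho_j^2/R\}\le R.$$
If $\rho_j\le2C_n\delta$, this gives $\rho_{j+1}\le2C_n\delta$. By induction, \eqref{Double} is replaced by
$$\rho_j\le\max\big\{2C_n\delta,\;R\exp(2-2^{j+1})\big\}.$$
During cycle $j$ we have $\Vert\xi\Vert\le C_n(\rho_j+\delta)$. Substituting $z_i=T^{n+1-i}\zeta_i$ and $\delta=\overline d/T^n$, and using Proposition~\ref{Prop:Transient}(3), we have proved the following result.

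\begin{theorem}
\label{Thm:Noise}
Let~\eqref{System} be feedback linearizable in the sense of Section~\ref{Sec:Models} and let $\mathcal S\subset\R^n$ be compact. There are $T^*,c,C>0$ such that the following holds under the periodic controller for all $T\in\,]0,T^*]$ and $x(0)\in\mathcal S$. If $\overline d\le cT^n$, then $\Vert x(t)\Vert+|u(t)|\le C$ for all $t\ge0$, and
$$\limsup_{t\to\infty}\big(\Vert x(t)\Vert+|u(t)-u_*|\big)\le C\,\overline d\,T^{-n}.$$
If $\overline d\le cT^{2n}$, then $\tau\le C\log(1/T)$ and, for $t\ge\tau$ and $i=1,\dots,n$,
$$|z_i(t)|\le C\exp\big(-2^{(t-\tau)/(4nT)}\big)+C_n\,\overline d\,T^{1-i},$$
where $C_n$ depends only on $n$.
\end{theorem}

The first estimate has the form of~\cite[Theorem~8.3]{FMT20}. For the smaller noise levels, the second gives $\limsup_{t\to\infty}|h(x(t))|\le C_n\overline d$, with a constant that depends neither on the system nor on $T$. No controller can guarantee a constant below $1$. Indeed, two trajectories of a chain of integrators whose positions differ by $2\overline d$ produce the same readings under the constant noises $\overline d$ and $-\overline d$.

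\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We prove Theorem~\ref{Thm:Lower}. Symbols introduced here are local to this proof. A \emph{free response} is a function $\omega(t)=e^tQ(t)$, where $Q$ is a polynomial of degree less than $n$. For a fixed input, adding $\omega$ to $v$ amounts to adding the state $(\omega,\dots,\omega^{(n-1)})(0)$ to $x(0)$.

\medskip
\textbf{Constants.} Let $t_1<\dots<t_k$ be sampling times and let $I\subseteq\{1,\dots,k-1\}$ have at most $n-1$ elements. Consider the free response
\begin{equation}
\label{Free}
\omega_I(t)=4e^{t-t_k}\prod_{j\in I}\frac{t-t_j}{t_k-t_j}\quad(n\ge2),\qquad \omega_\emptyset(t)=\frac{4e^{t-t_k}}{1-e^{-T}}\quad(n=1).
\end{equation}
On $[0,t_k]$, each factor of the product has modulus at most $1+(t_k-t)/T$ and slope at most $1/T$. The norm of the state of $\omega_I$ is therefore bounded on $[0,t_k]$ by a constant $\Gamma\ge\sqrt n$ that depends only on $n$ and $T$. Set
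$$\sigma_k=32\exp(-\Lambda\Theta^k),\qquad \gamma_k=\exp(-\Lambda\nu\Theta^k)\le\sigma_k .$$
For $\Lambda$ large enough and all integers $k\ge1-\nu$,
\begin{equation}
\label{Scales}
\sigma_k\le\tfrac12,\qquad 8\Gamma\sum_{l>k}\sigma_l\le\sigma_k,\qquad \Gamma\sum_{l\ge1}\sigma_l\le\epsilon .
\end{equation}
We also have $1/(\Theta-1)\le\nu$, because $(1+1/\nu)^\nu\le2\nu$.

\medskip
\textbf{Plan of the construction.} We start from $\phi_0=\mathrm{id}$ and $x(0)=0$, and modify both in steps $k=1,2,\dots$ Before step $k$, the readings $y_1,\dots,y_{k-1}$ of the current closed loop have been fixed. They determine $t_k$ and the input on $[0,t_k[$. The \emph{nodes} are $a_0=0$ and $a_j=v(t_j)$ for $1\le j<k$.

Step $k$ adds a free response $\omega$ to $v$, which moves $a_j$ by $\omega(t_j)$ for $j\ge1$. It then changes $\phi_{k-1}$ into a function $\phi_k$ that restores the earlier readings. Finally, it creates the node $a_k=v(t_k)$ and the reading $y_k=\phi_k(a_k)$. We will ensure that:
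\begin{enumerate}
\item[(i)] step $k$ moves $x(0)$ and each existing node by at most $\Gamma\sigma_k$;
\item[(ii)] at the end of step $k$, the node $a_k$ is at distance at least $2\sigma_k$ from all the others.
\end{enumerate}
By~\eqref{Scales}, these properties imply that from step $j$ onward
\begin{equation}
\label{Separation}
|a_i-a_j|\ge\sigma_j\qquad\text{for all }i<j .
\end{equation}

\medskip
\textbf{Choice of the free response.} There are three cases.

\emph{Case 1: $k\ge2$ and $t_k-t_{k-1}\ge\log(4k/\gamma_k)$.} We take $\omega(t)=\gamma e^{t-t_{k-1}}$ with $|\gamma|\le\gamma_k$, so that (i) holds. If $t_k<\infty$, then $v(t_k)+\omega(t_k)$ sweeps an interval of length at least $8k$ as $\gamma$ varies. We choose $\gamma$ so that this value avoids $[-k,k]$ and the $k$ intervals $[a_j-2,a_j+2]$, whose lengths add up to $6k$. Then (ii) holds and $|a_k|\ge k$. If $t_k=\infty$, we choose $\gamma\in\{0,\gamma_k\}$ so that $v+\omega$ is unbounded. The construction then stops once $\phi_k$ has been defined.

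\emph{Case 2: Case 1 does not apply, and $|v(t_k)-a_i|<2\sigma_k$ for some $i<k$.} Let $J$ be the set of indices $j<k$ for which another existing node lies at distance less than $\sigma_{k-\nu}/2$ from $a_j$. Call a node recent if its index exceeds $k-\nu$. There are at most $\nu-1$ recent nodes, and by~\eqref{Separation} the others are at least $\sigma_{k-\nu}$ apart. Each non-recent node with index in $J$ is thus close to a recent one, and each recent node accounts for at most one of them. Hence $|J|\le2\nu-2$.

If $n\ge2$, let $I=(J\cup\{i\})\setminus\{0\}$, which has at most $2\nu-1\le n-1$ elements. If $n=1$, then $J$ is empty and we let $I=\emptyset$. Take $\omega=\sigma_k\omega_I$. Then (i) holds and the nodes with index in $J$ do not move. By~\eqref{Free}, the difference $v(t_k)-a_i$ increases by at least $4\sigma_k$, so it ends above $2\sigma_k$. The distance from $a_k$ to any other node is at least $\sigma_{k-1}-2\sigma_k-2\Gamma\sigma_k\ge2\sigma_k$. Thus (ii) holds.

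\emph{Case 3: neither case applies.} We take $\omega=0$, and (i) and (ii) are immediate.

\medskip
\textbf{Restoring the readings.} Let $a_0,\dots,a_{k-1}$ now denote the nodes after the move. Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. With $i$ ranging over $\{0,\dots,k-1\}\setminus\{j\}$, put
$$L_j(a)=\psi(a-a_j)\prod_{i:\,|a_i-a_j|\le1}\frac{a-a_i}{a_j-a_i},\qquad \Pi_j=\prod_{i}\min\{1,|a_i-a_j|\}.$$
The function $L_j$ equals $1$ at $a_j$ and vanishes at the other nodes. On its support each numerator has modulus at most $2$. Hence $\Vert L_j\Vert_{C^l}\le K_lk^l2^k/\Pi_j$, where $K_l$ depends only on $l$ and $\psi$. Define
$$\phi_k=\phi_{k-1}+\sum_{j=1}^{k-1}\big(y_j-\phi_{k-1}(a_j)\big)L_j .$$
Then $\phi_k(0)=0$ and $\phi_k(a_j)=y_j$ for $1\le j<k$. On the modified system the controller therefore sees the same first $k-1$ readings and makes the same decisions.

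If $|\phi_{k-1}'|\le2$, the coefficient of $L_j$ has modulus at most $2|\omega(t_j)|$. We claim that
\begin{equation}
\label{Cost}
|\omega(t_j)|/\Pi_j\le32\,\Gamma\,8^{1-k}e^{-\Lambda/(2\nu)},\qquad 1\le j<k.
\end{equation}
Let $d_1\le\dots\le d_{k-1}$ be the distances from $a_j$ to the other nodes. Among $a_j$ and its $p$ nearest neighbors, at least two nodes have index at most $k-p$. These two are at most $2d_p$ apart, so~\eqref{Separation} gives $d_p\ge\sigma_{k-p}/2$.

In Case 1 we use $\sum_{p=1}^{k-1}\Theta^{k-p}\le\nu\Theta^k-1$ to obtain
$$\Pi_j\ge\prod_{p=1}^{k-1}\frac{\sigma_{k-p}}4\ge8^{k-1}e^{\Lambda}\gamma_k .$$
Since $|\omega(t_j)|\le\gamma_k$, this gives~\eqref{Cost}.

In Case 2 only the indices $j\notin J$ matter. For these, $d_1\ge\sigma_{k-\nu}/2-2\Gamma\sigma_k\ge\sigma_{k-\nu}/4$, and hence $d_p\ge\sigma_{k-\max\{p,\nu\}}/4$ for all $p$. By the choice of $\Theta$,
$$\sum_{p=1}^\infty\Theta^{k-\max\{p,\nu\}}=\Theta^{k-\nu}\Big(\nu+\frac1{\Theta-1}\Big)\le2\nu\,\Theta^{k-\nu}=\Theta^k .$$
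The term with $p=k$ is at least $\Theta^{-\nu}=1/(2\nu)$, and it does not occur in $\Pi_j$. Therefore $\Pi_j\ge8^{k-1}e^{\Lambda/(2\nu)}\sigma_k/32$. Since $|\omega(t_j)|\le\Gamma\sigma_k$, this gives~\eqref{Cost}. Case 3 is trivial.

It follows that, for every $l$,
\begin{equation}
\label{Summable}
\Vert\phi_k-\phi_{k-1}\Vert_{C^l}\le512\,K_l\,\Gamma\,e^{-\Lambda/(2\nu)}\,k^{l+1}4^{-k}.
\end{equation}
We fix $\Lambda$ so large that~\eqref{Scales} holds and that, for $l=m$, these bounds add up to at most $\epsilon$. This choice does not depend on the controller. By induction $|\phi_k'-1|\le1/2$ for all $k$, which justifies the assumption made on $\phi_{k-1}'$.

\medskip
\textbf{The limit system.} If the construction stops, we keep its last system and initial condition. Otherwise, \eqref{Summable} shows that $\phi_k$ converges with all its derivatives to a smooth function $\phi$, and (i) shows that the initial conditions converge. In both cases $\phi(0)=0$, $\Vert\phi-\mathrm{id}\Vert_{C^m}\le\epsilon$, and $\Vert x(0)\Vert\le\epsilon$.

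Under the input produced by the construction, the identities $\phi_k(v(t_j))=y_j$, valid for $k\ge j$, pass to the limit. By induction on $j$, the closed loop with the limit system has exactly the sampling times $t_j$ and the readings $y_j$. Inequality~\eqref{Separation} with $i=0$ gives $|y(t_k)|\ge|v(t_k)|/2\ge\sigma_k/2$, which proves (1).

If the construction stops, $y$ is unbounded. If Case 1 occurs infinitely often, then $|v(t_k)|\ge k-\epsilon$ for infinitely many $k$, and $y$ is again unbounded. In the remaining situation all the $t_k$ are finite, and
$$t_k-t_{k-1}<\log(4k)+\Lambda\nu\Theta^k$$
for all large $k$. The sequence $t_k/\Theta^k$ is then bounded. Hence
$$\liminf_{t\to\infty}\frac{N(t)}{\log t}\ge\frac1{\log\Theta}=\frac{\nu}{\log(2\nu)},$$
which proves (2). \qed

\end{document}
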